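# Learning Views from Examples That Obey the Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A system can learn a view definition by asking a user yes or no questions about example data. The most informative examples, however, may violate the dependencies of the schema. We ask when a conjunctive view can be identified from legal examples alone.

Fix a schema with functional and inclusion dependencies, and assume that the body of the view satisfies them. We give a polynomial-time learner when three quantities are bounded: the treewidth of the view, the length of its chordless cycles, and the depth d of its chains of functional dependencies. The learner starts from one positive example, needs no bound on the size n of the view, and recognizes when it has finished. Without dependencies, this covers all α-acyclic queries.

Polynomial learning fails if any one of the three bounds is removed. The cost in terms of depth is n^(2^Θ(d)), and the lower bound uses a single key. For typed schemas whose only constraints are keys, a graph test separates the polynomial case from one that becomes exponential after five simple tables are added.

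## 1. INTRODUCTION

Barbançon and Miranker (2007) built Sphinx for users who understand their data but cannot read SQL. The user supplies one example and answers yes or no questions. The system decides when the view is determined, so the user never has to inspect a query.

Their main difficulty was that some examples do not exist, often because a functional dependency excludes them. Sphinx labels these examples *missing* and still converges. It may examine exponentially many cases, and its default search space has no self-joins.

This leaves a basic question. When can a view be identified efficiently if every example must obey the dependencies? We allow the system to assemble example databases from copies of the rows in the user's first example. Each question asks whether a tuple belongs to the view on one such database. We prove three results.

- **A polynomial learner (Theorem 1).** Consider views that are written in legal form and have bounded treewidth, bounded chordless cycles and bounded dependency depth. They are learnable in polynomial time from legal examples. Self-joins and projection are allowed, and the size of the view is unknown to the learner.
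- **Each bound is needed (Theorem 2).** Without the treewidth bound there is no learner. Without either of the other two, the examples can require exponential total size. Our exponent grows exponentially with the depth, and so must that of any learner.
- **A test on the schema (Theorem 3).** For typed schemas constrained only by keys, depth is bounded exactly when a certain graph is acyclic. Any cycle makes learning exponential once a few ordinary tables are added.

Section 2 reviews earlier work, and Section 3 shows the effect of one key. Sections 4 and 5 define the search space and the learner. Section 6 establishes correctness, and Section 7 gives the lower bounds. Section 8 discusses limitations. The longer proofs are in the Appendix.

## 2. RELATED WORK

### 2.1 Views by Example

Sphinx draws its questions from a given database, as does the join inference of Bonifati, Ciucanu and Staworko (2016). Such questions identify a view only up to its contents on that database. We identify it up to logical equivalence.

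### 2.2 Exact Learning of Conjunctive Queries

Our questions are membership queries (Angluin, 1988). Ten Cate and Dalmau (2021) learn c-acyclic queries from them in polynomial time, without dependencies. A query is *c-acyclic* if every cycle of its variable–atom incidence graph passes through an output variable. This excludes even two atoms that share two existential variables. For classes of bounded expansion they obtain learnability, but with a non-elementary construction.

Funk, Jung and Lutz (2022) give a polynomial learner for rooted tree queries over unary and binary relations. It works under ontologies that may declare relations functional, subject to a restriction.

As far as we know, the published polynomial results for membership queries alone do not cover all α-acyclic queries, even without dependencies.

Our outer loop is borrowed from this line of work. It minimizes a positive example and then tests weaker candidates (ten Cate, Dalmau and Kolaitis, 2013; ten Cate and Dalmau, 2021). Removing a cycle by doubling it is also a familiar step there. Our contribution is the construction of the candidates.

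### 2.3 Dualities and Labeling Schemes

We use the restricted dualities of Nešetřil and Ossona de Mendez (2008, 2012), but only for patterns of constant size.

Storing data at the earliest vertex of a clique follows adjacency labeling (Kannan, Naor and Rudich, 1992). Our tags come from generalized coloring numbers (Kierstead and Yang, 2003). The labels resemble local certificates for graphs of bounded treewidth (Cook, Kim and Masařík, 2025), except that their length must not depend on the size of the labeled graph.

One step adapts the triangulation method of Berry et al. (2006). The construction in Theorem 2(b) resembles the doubling constructions for poset dimension of Joret, Micek and Wiechert (2017).

## 3. THE EFFECT OF ONE KEY

Take tables Emp(id, boss, office), Window(office) and Phone(office), where id is a key. The intended view asks whether there are m employees, each reporting to the next, whose offices all have a window and a phone.

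A rival view starts from a *central* chain of m employees. Each central office is required to have just one specified amenity. For each j, the rival also requires another chain that shares the j-th central office, with all its other offices fully equipped. There are 2^m rivals, and each is strictly weaker than the intended view.

To dismiss a rival, the system must show a database that satisfies the rival but not the intended view. In such a database each central office lacks its second amenity, since otherwise one of the other chains would be complete.

Without the key, each central employee can be given two offices, one of each kind. One database with O(m²) rows then dismisses every rival. With the key, the first central employee determines all m offices, and hence determines the rival. The examples must contain 2^m employees in total.

## 4. SEARCH SPACE

### 4.1 Views and Examples

We fix a schema. It specifies tables of positive arity, functional dependencies with nonempty left sides, inclusion dependencies, finitely many constants, and the output arity. A database is *legal* if it satisfies the dependencies. We write |D| for the number of facts in D.

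**Definition:** *Example, View*

An *example* is a database with an output tuple. A *view* is a conjunctive query, identified with the example formed by its atoms and its output terms. We write A → B if there is a homomorphism from A to B that preserves the output tuple and the constants.

An example D is *positive* for a view F exactly when F → D. Two views are equivalent exactly when each maps to the other (Chandra and Merlin, 1977).

We assume that the target view is itself legal. The chase puts a satisfiable view into this form whenever it terminates, and it always terminates for functional dependencies alone. All parameters below are measured on the legal form.

**Definition:** *Learner*

A *learner* for a class of views is a deterministic algorithm that receives one legal positive example, the *seed*. It may ask whether legal examples of its choice are positive. For every target in the class, it must stop and output an equivalent view.

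### 4.2 Width and Hole Length

The *graph* of a database joins two distinct values when they occur in a common fact.

**Definition:** *Width, Hole Length*

The *width* of a database is the treewidth of its graph. Its *hole length* is at most ℓ if the graph has no chordless cycle longer than ℓ. For a view, both are measured after deleting the output variables and constants. We always take ℓ ≥ 3.

Both α-acyclic and c-acyclic views have hole length at most 3 and width less than the largest arity. Larger values admit cyclic views built from triangles, squares and other short cycles.

### 4.3 Dependency Depth

A *rule* of table R is an implied dependency K → z, where z is a column outside K and no proper subset of K determines z. We write φ[p] for the value of fact φ in column p.

**Definition:** *Step, Depth*

Let φ be a fact of R, let K → z be a rule, and let p ∈ K. There is then a *step* of *kind* (R, p, z) from φ[p] to φ[z].

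A *U-turn* is a step of kind (R, p, z) followed by a step of kind (R, z, z′), where {z} → z′ is a rule.

The *depth* of a database is the supremum of the lengths of its sequences of consecutive steps without U-turns.

We exclude U-turns because they only return to a value of the row just visited. The view in Section 3 has depth m.

## 5. EXAMPLE-BASED LEARNING

### 5.1 Removing the Output Tuple

For an example A, let ā be its output tuple followed by the constants. Choose a fresh value o. Form A⁺ by adding a fact Head(o, ā, u) for every value u of A or ā. The table Head has no dependencies.

We treat A⁺ as a plain database, so its homomorphisms need not fix anything. Then A → B holds exactly when A⁺ → B⁺.

For a view F, the graph of F⁺ is connected. The values o and ā are adjacent to every other value. Hence the width grows by a constant, while the bound on hole length and the depth are unchanged.

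### 5.2 Probes

**Definition:** *Section, Probe*

A *section* of a homomorphism π: H → q is a homomorphism σ: q → H such that πσ is the identity. A *probe* for q is a database H with a homomorphism to q that has no section. The probe *catches* F if F → H.

### 5.3 The Learning Loop

**Procedure 5.3.1** (target F, seed E)

*Step 1.* Set q = E⁺.

*Step 2.* Go through the facts of q. Delete a fact whenever F⁺ still maps to what remains.

*Step 3.* Build a probe for q by Lemma 2 or Lemma 3. Apply Lemma 4 to obtain a probe H that satisfies the functional dependencies.

*Step 4.* If F⁺ → H, set q = H and return to Step 2. Otherwise output q, reading its output tuple and constants from its Head facts.

## 6. CORRECTNESS

### 6.1 Legal Questions

The first lemma turns the tests of the procedure into legal questions.

**Lemma 1:** Suppose D → E⁺ and D satisfies the functional dependencies. Whether F⁺ → D can be decided in polynomial time with at most |D| legal questions, each of which maps homomorphically into E.

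### 6.2 Catching Every Weaker View

Fix k and ℓ, and let q be a connected database. A *rival* of q is a database F of width at most k and hole length at most ℓ such that F → q and q ↛ F. Rivals can be arbitrarily large.

**Lemma 2:** In polynomial time, one can decide whether the graph of q has a chordless cycle longer than ℓ. If it does, one can build in polynomial time a probe that catches every rival.

**Lemma 3:** If the graph of q has no such cycle, one can also build in polynomial time a probe that catches every rival.

Lemma 3 is the main step. Each value of a rival receives a label of O(log |q|) bits, and together these labels explain why q does not map to the rival. The probe consists of all locally consistent facts on labels. Short holes allow us to assemble the local explanations into a global one.

### 6.3 Restoring the Dependencies

**Lemma 4:** Given a database H₀ and a bound d, one can build a database H → H₀ that satisfies the functional dependencies and has the following property. If F satisfies the functional dependencies, has width at most k and depth at most d, and maps to H₀, then F → H. The time required is (|H₀| + 2)^(2^O(d+1)).

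### 6.4 Correctness and Termination

**Theorem 1:** Fix a schema, k and ℓ. There is a constant c such that, for every d, the legal views of width at most k, hole length at most ℓ and depth at most d have a learner running in time

poly(|E|) + n^(c^(d+1)).

Here E is the seed and n ≥ 2 bounds the number of atoms in the target. The learner is not told n. Every question is legal and maps homomorphically into the seed.

**Proof:** We use Procedure 5.3.1, with k increased as in Section 5.1. Every database it tests satisfies the functional dependencies and maps to E⁺, so Lemma 1 applies.

After Step 2, no proper subset of q receives F⁺. Thus every homomorphism F⁺ → q is onto the facts and values of q. In particular, q is connected and is no larger than F⁺.

The database H in Step 3 is a probe, because a section of H → H₀ → q would give a section of H₀ → q. If q ↛ F⁺, then F⁺ is a rival of q, and Lemmas 2–4 give F⁺ → H. The procedure therefore stops only when q and F⁺ map to each other. All Head facts of q then share one prefix, since q is an image of F⁺. Removing these facts leaves a view equivalent to F.

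Suppose instead that the procedure continues, and that Step 2 produces q′ ⊆ H. The projection q′ → q is onto facts and values, because F⁺ → q′ → q is. It is not injective, since its inverse would be a section. Hence q′ has more values than q.

There are therefore O(n) rounds. Lemmas 1–4 bound the time of each. ■

## 7. LIMITS ON SAMPLE SELECTION

### 7.1 The Three Bounds

All our lower bounds rest on one observation. Let q and F belong to the class, with F → q and q ↛ F. Run a learner with target q and seed q. It must ask about some example that is positive for F and negative for q. Otherwise it would behave identically with target F.

A view is *Boolean* if its output tuple is empty. It is *Berge-acyclic* if its incidence graph is a forest.

**Theorem 2:** Each statement holds for Boolean views over some fixed schema.

(a) Without dependencies, the views of hole length at most 3 and unrestricted width have no learner.

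(b) Without dependencies, every learner for views of width at most 3 asks a question with at least 2^(n/2) values on some target with n atoms, for every even n ≥ 4.

(c) With one key, let d ≥ 1 and t ≥ 2. Every learner for Berge-acyclic views of depth at most d uses at least t^(2^d) values in total on some target with n ≤ 2^(d+1)t² atoms.

Taking t ≥ 2^(d+1) in (c) gives the lower bound n^(2^d/3), which matches the form of Theorem 1. Taking t = 2 gives 2^(n/8) when depth is unrestricted.

### 7.2 A Test on the Schema

In a *typed* schema, each column and each value has a type, and values occur only in columns of their own type. Theorem 1 respects types, because its questions map into the seed.

**Definition:** *Step Graph, Attribute Table*

The *step graph* has a node for each kind of step. It has an arc from (R, p, z) to (R′, p′, z′) when z and p′ have the same type and the pair is not a U-turn.

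An *attribute table* has two columns. The first is its key, and the second has a new type.

**Theorem 3:** Consider a typed schema whose only constraints are keys. A table may have several keys, and they may be composite.

(a) If the step graph is acyclic, the legal views of any fixed width and hole length are learnable in polynomial time. This remains true after adding tables without keys and attribute tables.

(b) If the step graph has a cycle, legal databases have unbounded depth. Moreover, one can add four tables without keys and one attribute table so that every learner for Boolean α-acyclic views uses 2^Ω(n) values in total, on targets with n atoms for infinitely many n.

## 8. DISCUSSION

Our questions differ from those of Sphinx. They obey the declared dependencies and are modeled on the user's example, but they are constructed databases rather than rows of the source. The polynomials also have large degree. Theorem 1 establishes feasibility and does not yet provide a practical interface.

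Theorem 2 shows that none of our three hypotheses can simply be deleted. It does not classify every class of views. For instance, the rooted trees of Funk, Jung and Lutz (2022) are learnable without a depth bound.

Two cases remain open here. We do not treat targets that have no finite legal form under the inclusion dependencies. We also do not prove Theorem 3(b) for functional dependencies other than keys.

## 9. CONCLUSION

The examples that dependencies rule out can make view definition exponentially more expensive, even with one key and a tree-shaped view. For legal views of bounded width and hole length, this requires long chains of dependencies. When those chains are bounded, a system can find the view in polynomial time, show only legal examples, and tell the user when it is done.

## Appendix

### A.1 Proof of Lemma 1

For each prefix (o, t̄) of a Head fact in D, let U = {u : Head(o, t̄, u) ∈ D}. Discard the prefix unless all entries of t̄ lie in U. Let D_U consist of the facts outside Head whose values all lie in U.

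Then F⁺ → D holds exactly when, for some remaining prefix, F maps into D_U with its output tuple and constants going to t̄.

Repeatedly delete from D_U any fact that lacks a row required by an inclusion dependency. The functional dependencies remain true. A homomorphic image of F satisfies the inclusion dependencies, so none of its facts is ever deleted. The result is legal and gives the same answer.

The entries of t̄ that stand for different constants are distinct, because D → E⁺. Rename them to those constants, rename all other values to non-constants, and ask the question. The map D → E⁺ sends this example into E. ■

### A.2 Proof of Lemma 2

To find a long chordless cycle, try every induced path on ℓ vertices. Test whether its ends are joined by a path whose interior avoids the first path's interior and all neighbors of that interior.

Let c₀, …, c_(m−1) be a chordless cycle with m > ℓ. Give the pair {c_(m−1), c₀} weight 1. Give all other pairs of cycle vertices weight 0, including pairs of equal vertices.

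Replace each cᵢ by two values (cᵢ, 0) and (cᵢ, 1). Keep a copy of a fact when, for every two of its entries on the cycle, their bits sum to their weight modulo 2. This database has no section, because the weights around the cycle sum to 1.

Let χ: F → q for a rival F. Consider the subgraph of its graph induced by the values that χ maps to the cycle, and weight each edge by its image.

A chordless cycle of this subgraph has fewer than m edges. Its image is therefore a closed walk on a path, so its weight is even. Every cycle is a sum of chordless cycles modulo 2, so every cycle has even weight.

Hence there are bits b(u) such that b(u) + b(v) is the weight of uv on every edge. Adding these bits to χ maps F to the probe. ■

### A.3 Orders and Tags

A graph of treewidth at most k has a chordal supergraph with the following ordering: the later neighbors N⁺(u) of each vertex u form a clique of size at most k. Walks in this subsection lie in the supergraph.

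Say that u *reaches* x in r steps if an increasing path of at most r edges leads from u to x.

- **(P1)** If a walk of r edges from u to x has no vertex later than x, then u reaches x in r steps.
- **(P2)** If a walk joins distinct v and w, and its interior vertices precede both, then v and w are adjacent.

Both follow by repeatedly skipping an interior vertex that precedes its two neighbors on the walk. Those neighbors are equal or adjacent.

Going from the last vertex to the first, give each vertex a *tag* different from the tags of all other vertices it reaches in 4ℓ + 1 steps. A fixed set of (k + 1)^(4ℓ+1) tags suffices. By (P1):

- **(P3)** Suppose a walk of at most 4ℓ + 1 edges has equal tags at its ends and has no vertex later than both ends. Then its ends are equal.

The *annotation* of u is the triple (tag(u), J(u), W(u)). Here J(u) is the set of tags on N⁺(u), and W(u) is the set of tags of the other vertices that u reaches in 2ℓ steps. Thus J(u) ⊆ W(u).

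Call an annotated graph *honest* if its annotations arise from some such supergraph, ordering and tags. There are finitely many annotations, and we regard them as unary predicates.

We use the following theorem of Nešetřil and Ossona de Mendez (2008; 2012, Chapter 11). It holds more generally for bounded expansion.

> Let 𝒞 be a class of finite relational structures of bounded treewidth, and let A be a connected finite structure. There is a finite structure D such that A ↛ D, and B → D for every B ∈ 𝒞 with A ↛ B.

Apply it to the honest graphs, once for each connected annotated graph A with at most 2ℓ² vertices that maps to no honest graph. Let Δ be the direct product of the resulting structures. It depends only on k and ℓ, and it has two properties:

- Every honest graph maps to Δ.
- Every connected annotated graph with at most 2ℓ² vertices that maps to Δ also maps to an honest graph. We call the latter map a *realization*.

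### A.4 Proof of Lemma 3

Let G be the graph of q and let V be its vertex set. We call the members of V *colors*. For a set K of vertices, N(K) denotes its neighbors outside K.

#### The probe

A *chart* has a ground set of at most k + 1 tags and gives each tag a color. It has an entry for each nonempty subset whose colors are distinct. If these colors form the set S, the entry consists of:

- at most one *missing atom*, which is an atom of q whose set of values is S;
- at most k + 1 *dead components*, each a component K of G − S with N(K) = S.

Two charts *agree* if they give the same colors to their common tags and the same entries to their common subsets.

A chart is *valid* if it satisfies the following condition.

> Let I be a subset with distinct colors S ∪ {c}, where c ∉ S. Suppose c lies in a dead component K listed for the part of I colored S, or suppose S is empty and K = V. Then some subset of I lists a missing atom, or lists a dead component properly contained in K.

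A *label* consists of:

- a color c;
- an annotation (t, J, W) that occurs in an honest graph;
- a vertex of Δ carrying that annotation;
- one chart for each tag in W ∪ {t}.

The chart for t is the label's *own chart*. It must have ground set J ∪ {t}, give t the color c, be valid, and agree with the label's charts for the tags in J.

Two labels are *compatible* if their vertices in Δ are adjacent, and their charts are equal for every tag for which both hold a chart.

The values of the probe H₀ are the labels, and its projection to q returns the color. For each atom α of q, consider every way to replace its entries by labels of the same colors. Include the resulting fact in either of these cases:

1. Two equal entries of α receive different labels.
2. Labels of different colors are pairwise compatible, and none of the labels' own charts lists α as missing for the set of their tags.

A component can be named by one of its vertices. A label therefore contains a bounded number of names of values and atoms. So H₀ has polynomial size and can be built in polynomial time.

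#### Every rival is caught

Let χ: F → q for a rival F, so that χ has no section. Order and annotate the graph of F as in A.3, and map it to Δ.

For each value x, define a chart on the tags of the clique {x} ∪ N⁺(x), using the colors given by χ. A subset with distinct colors S defines a map τ: S → F that inverts χ. Its entry is chosen as follows.

- List a missing atom if τ sends some atom with value set S to a non-fact.
- Call a component K with N(K) = S dead if no color-respecting extension of τ to K sends every atom meeting K to a fact. List all dead components, or k + 1 of them if there are more.

In this sense V is dead for the empty map, since χ has no section.

We check that the chart is valid. Take I, S, c and K as in the condition, and suppose no subset of I lists a missing atom. Then every atom within S ∪ {c} is sent to a fact.

Every other atom meeting K meets exactly one component of K − c. If all those components had extensions, then K would have one. So some component K′ of K − c is dead for the part of I colored N(K′), and c ∈ N(K′).

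If K′ is listed, we are done. Otherwise that entry lists k + 1 disjoint components, all adjacent to c. At most |S| ≤ k of them meet S. Any other lies in K − c, as required.

Now label each value u with its color, its annotation, its image in Δ, and the charts of the vertices it reaches in 2ℓ steps, including itself.

By (P3), equal tags reached from one value, or from two adjacent values, denote the same vertex. Thus the labels are well defined, their charts agree as required, and adjacent values have compatible labels.

Consider a fact of F lying over α. If it has distinct values where α has equal entries, their tags differ and case 1 applies.

Otherwise, suppose that the own chart of one of its values covers all the tags of the fact. By (P3), these tags denote the values of the fact itself, so the chart does not list α as missing for them. Case 2 applies. Hence F → H₀.

#### There is no section

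Suppose there is a section. It gives each v ∈ V a label of color v, and every atom satisfies case 2. Adjacent vertices of G then have compatible labels. In particular, every connected subgraph with at most 2ℓ² vertices has a realization.

Call a path between distinct vertices v and w *low* if it has at most 2ℓ edges and every interior vertex y has both tag(v) and tag(w) in W(y). Every edge of G is a low path. For vertices joined by a low path, write v ⇒ w if tag(w) ∈ J(v).

**Claim 1.** Let a low path join v and w.

(i) Their tags differ, and exactly one of v ⇒ w and w ⇒ v holds.

(ii) In any realization of a subgraph containing the path, the interior vertices precede both ends. Also, v ⇒ w holds exactly when v precedes w.

(iii) The own charts of v and w agree.

*Proof.* Take a realization, and let y be an interior vertex whose image is latest. Suppose that image does not precede the image of v. By (P1), the image of v reaches it in 2ℓ steps. In 2ℓ further steps it reaches a strictly later vertex with tag(v), since tag(v) ∈ W(y). This contradicts the choice of tags. The same argument applies to w.

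If tag(v) = tag(w), compatibility along the path makes their own charts equal. That chart would give this tag both color v and color w. So the tags differ, and the images of v and w are distinct.

By (P2), these images are adjacent in the supergraph. If the image of v is earlier, then v ⇒ w, and (P3) excludes w ⇒ v. This proves (i) and (ii).

If v ⇒ w, every vertex on the path holds a chart for tag(w). By compatibility, all these charts equal the own chart of w. The own chart of v agrees with it by the definition of a label. □

There is no directed ⇒-cycle of length at most ℓ. The union of its low paths would have a realization, and (ii) would give a cycle in a linear order.

**Claim 2.** G has a chordal supergraph G* in which the ends of every edge are joined by a low path of G.

*Proof.* For P ⊆ V, let T(P) be the graph on P that joins two vertices when some path of G between them has its interior outside P.

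First, T(P) has hole length at most ℓ. Take a chordless cycle of length at least 4 in T(P). The neighborhood of a component of G − P is a clique of T(P), so it contains at most two vertices of the cycle. Replace each edge of the cycle that is absent from G by a shortest path through an appropriate component. The result is a chordless cycle of G that is at least as long.

Call P *good* if every edge of T(P) has a low path with at most ℓ edges and interior outside P. The set V is good. We prove by induction on |P| that, for good P, the graph T(P) has a chordal supergraph whose edges all have low paths. The empty case is trivial.

Orient T(P) by ⇒. A shortest directed cycle would be chordless and so have length at most ℓ, which is impossible. Choose a vertex u with no incoming edge. For the rest of this proof, neighborhoods are taken in T(P).

Let v and w be distinct neighbors of u. Realize the union of the given low paths from u to v and from u to w. By Claim 1(ii), the vertex u and both interiors precede v and w. By (P1), each of these vertices has tag(v) and tag(w) in its set W. Therefore every v–w path of G on the vertices of this union is low.

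We may thus make {u} ∪ N(u) a clique.

Let C be a component of T(P) after deleting {u} ∪ N(u), and put P′ = C ∪ N(C). This set is smaller than P. The graph T(P′) is the restriction of T(P) with N(C) made a clique.

We show that P′ is good. Old edges keep their paths. Consider a new edge vw, so that v, w ∈ N(C) are not adjacent in G. The set N(C) separates u from C in T(P), and hence also in G. There are two v–w walks in G:

- the walk through u constructed above, whose interior lies in the component of G − N(C) containing u;
- the expansion of a path of T(P) through C, whose interior lies in the component of G − N(C) containing C.

Choose an induced v–w path on the vertices of each walk. Together they form a chordless cycle, so the first path has at most ℓ edges. It is low, and its interior avoids P′. Thus P′ is good.

Apply the induction to each P′, and glue the resulting graphs to the clique {u} ∪ N(u) along the cliques N(C). Gluing chordal graphs along cliques preserves chordality. □

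Each clique of G* is oriented by ⇒ without directed triangles, so it has a source. The own chart of the source covers all the tags of the clique. By Claim 1(iii), it gives each tag the color of the corresponding vertex.

Define the *entry of a clique* to be its entry in that chart. By Claim 1(iii) again, the same chart gives the correct entry for every subclique.

We now build a sequence of pairs (S, K), starting from (∅, V). In each later pair, S = N(K) is a clique of G* whose entry lists K as dead.

Given (S, K), some c ∈ K is adjacent in G* to all of S. To see this, represent G* by subtrees of a tree (Gavril, 1974). The union of the subtrees for K is a subtree, and it meets the subtree of each member of S. Pairwise intersecting subtrees have a common node, which supplies c.

Apply validity to the own chart of the source of S ∪ {c}. If a subclique lists a missing atom α, then the section's image of α violates case 2. So a subclique lists a dead component properly contained in K, and this gives the next pair.

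The sets K cannot shrink forever. This contradiction shows that H₀ has no section. ■

### A.5 Proof of Lemma 4

Use the tags of A.3. An *index* consists of a table R, a rule K → z of R, and a tag for each column of K. There are boundedly many indices.

The values of H are the rooted trees of height at most d with two properties:

- Each node carries a value of H₀ and a tag.
- The children of each node are attached under distinct indices.

The *tag* of a tree is the tag of its root. For a tree λ, let trim_(R,z)(λ) be the result of deleting the root's children under the indices (R, {z} → z′, tag(λ)), for all rules {z} → z′.

Include the fact R(λ₁, …, λ_r) in H if its roots form a fact of H₀ and the following holds for every rule K → z:

> Form the index from R, the rule, and the tags of the trees λ_p with p ∈ K. At least one of those trees has a root child under this index, and every such child is the tree trim_(R,z)(λ_z).

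Taking roots gives H → H₀. The number of trees of height at most i + 1 is bounded by a fixed power of the number of trees of height at most i. This gives the stated running time.

*H satisfies the functional dependencies.* Suppose two R-facts agree on a set X of columns. Let X⁺ be the set of columns that X determines.

Each z ∈ X⁺ outside X has a rule K → z with K ⊆ X. So the two facts have equal trimmed trees in every column of X⁺.

Now fix z ∈ X⁺. The children removed by trimming are indexed by the rules {z} → z′, and each such z′ lies in X⁺. The condition for these rules says that all these children are present and equal the trimmed trees in the columns z′. Thus the untrimmed trees in column z are equal as well.

*F maps to H.* Let h: F → H₀, and order and tag F as in A.3. Define a tree λ(u) for each value u by unfolding, with root (h(u), tag(u)).

Consider each rule K → z and each R-fact φ in which u is the earliest value in the columns K. Give the root the child trim_(R,z)(λ(φ[z])), under the index formed from the tags of φ in those columns.

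The values in the columns K lie in the clique {u} ∪ N⁺(u), so their tags identify them. The dependency then identifies φ[z]. Hence each index receives at most one child.

A downward path in the unfolding is a sequence of steps, and trimming removes the U-turns. The tree therefore has height at most d.

Finally, take a fact φ and a rule K → z. Its earliest value u in the columns K holds the required child. No other value v in those columns has a child under the same index. If it did, some vertex of {v} ∪ N⁺(v) would have tag(u), contrary to (P3). So λ sends φ to a fact of H. ■

### A.6 Proof of Theorem 2

We apply the observation of Section 7.1.

**(a)** Let q be the loop R(x, x). The learner asks finitely many questions. Let F be the complete loopless directed graph with more vertices than any question has values. Then F → q, q ↛ F, and F has hole length at most 3. Every map from F into a question identifies two vertices and so produces a loop. No question separates F from q.

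**(b)** Let q be the directed cycle of length n = 2h. Take a complete binary tree of height h. Each internal node v supplies two values v↑ and v↓. Each leaf supplies one value, which serves as both.

The database F has an arc from w↑ to v↑, and an arc from v↓ to w↓, whenever w is a child of v. If v has left child a and right child b, both of height t, add a new directed path of 2h − 2t arcs from a↑ to b↓.

Send v↑ to its height and v↓ to minus its height, modulo 2h. This extends to a homomorphism F → q.

Any directed cycle of F would visit a leaf. But a directed path from one leaf to the next leaf it visits always moves to the right. So F has no directed cycle, and q ↛ F.

Replace each added path by a single edge. The bags

{v↑, v↓, a↑, b↓}, {v↓, a↑, a↓}, {v↑, b↑, b↓}

then form a tree decomposition of width 3. The two smaller bags connect the large bag of v to those of its children. Subdividing edges keeps the width at most 3.

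Any two leaves are joined, from left to right, by a directed path of exactly 2h arcs. A map from F into an example that is negative for q must therefore be injective on the 2^h leaves.

**(c)** Use a table T(id, left, right) with key id, together with a binary table R and a unary table P without keys.

Let q be a complete binary tree of T-facts of height d. At each leaf attach t separate R-paths of lengths 1, …, t, each ending in a P-fact. The number of atoms is at most 2^d(1 + t(t + 3)/2) ≤ 2^(d+1)t².

Let β assign a number in {1, …, t} to each leaf. To build F_β, start with a central copy of q and delete path β(j) at each leaf j. Then add one more copy of q for each j. In that copy, replace leaf j and its paths by the central leaf j.

This view is legal and Berge-acyclic, has depth d, and maps to q. Every T-tree of height d in F_β has a leaf that lacks one path, so q ↛ F_β.

Suppose g maps F_β into a legal example that is negative for q. The image of central leaf j has paths to P of every length in {1, …, t} other than β(j). It has none of length β(j), since such a path would complete the image of the j-th additional copy.

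By the key, the image of the central root determines the images of all central leaves. It therefore determines β. Each of the t^(2^d) choices of β needs its own pair consisting of a question and a value in it. ■

### A.7 Proof of Theorem 3

**(a)** A sequence of steps without U-turns gives a walk in the step graph. If that graph is acyclic, every database has depth at most its number of nodes, and Theorem 1 applies. A table without keys adds no nodes. An attribute table leads only into its new type, so it creates no cycle.

**(b)** Take a closed walk with nodes (Rᵢ, pᵢ, zᵢ), for i = 1, …, L. Traverse it twice if necessary, so that L ≥ 2. Let Kᵢ be a minimal key of Rᵢ that contains pᵢ but not zᵢ.

For each i, reserve a separate value for each column of Kᵢ − pᵢ. Call these values *parameters*, and let s be their number.

Go around the walk m times, creating one fact at each step. If step j uses node i, its fact contains:

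- the value w_(j−1) in column pᵢ;
- a new value w_j in column zᵢ;
- the parameters for i in the columns Kᵢ − pᵢ;
- fresh values in all other columns.

This chain is legal. Two facts for the same i agree only on Kᵢ − pᵢ, which contains no key. Consecutive facts of one table agree in at most one column, and that column is not a key because the pair is not a U-turn. Other pairs of facts share no values. The chain has depth at least mL.

Put vᵢ = w_(iL). Form q by adding to the chain:

- a fact Start(v₀);
- for each round i, a fact Round(v_(i−1), vᵢ, …) that also lists all other values of that round;
- facts Attr(vᵢ, aᵢ), A(aᵢ) and B(aᵢ), for i = 1, …, m.

Here Attr is an attribute table, and the other four tables have no keys. The view q has O(m) atoms. It is α-acyclic, since the Round facts form a path in a join tree and the remaining facts attach to that path.

For β ∈ {A, B}^m, take a central copy of q and keep only the fact β(i) at each aᵢ. For each i, add another copy of q with its own parameters. In that copy, replace aᵢ and its two unary facts by the central aᵢ.

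The result F_β is legal and α-acyclic, and it maps to q. The Start, Round and Attr facts force any image of q to follow a single copy. Each copy lacks an A-fact or a B-fact, so q ↛ F_β.

Map F_β into a legal example that is negative for q. No central aᵢ has an image in both A and B, since that would complete the i-th additional copy. By the keys, the images of the central v₀ and the s central parameters determine the images of all central aᵢ. They therefore determine β.

If the questions contain N values in total, then N^(s+1) ≥ 2^m. The number s depends only on the schema, so N = 2^Ω(n). ■
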